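# The Cost of Eliminating Topological Public Announcements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bjorndahl (2018) showed that public announcements in topological subset models can be eliminated in favor of knowledge and interior. We determine how much this must lengthen formulas, written as syntax trees. A formula with $n$ knowledge operators has an announcement-free equivalent with at most $2^n-1$ of them, and this number is optimal. It follows that classical public announcement logic, with an unbounded vocabulary, is exponentially more succinct than S5 for a single agent. Our main result is a dichotomy for a fixed metrizable space and a fixed finite nonempty vocabulary. If the space is scattered of finite Cantor–Bendixson rank, equivalents of bounded length suffice. Otherwise formulas of length $N$ require, in the worst case, equivalents of length $2^{\Theta(N)}$, even with one primitive proposition. The lower bounds remain exponential when arbitrary local operators are added to the target language.

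## 1 Introduction

A logic of public announcements is usually axiomatized by reduction: one lists equivalences that push announcements inward until they disappear. This shows that whatever can be said with announcements can be said without them. It leaves open how long it takes to say.

Bjorndahl (2018) carries out such a reduction in a topological setting. Revising a semantics of Wáng and Ågotnes (2013), he lets an announcement of $\varphi$ shrink the agent's epistemic range to the *interior* of the extension of $\varphi$. Six reduction schemes then rewrite every formula using only a knowledge modality $K$ and an interior modality $\mathsf{int}$. The schemes duplicate subformulas, and their output can be exponentially long.

There is reason to hope for something better. Passing to an open subspace does not affect interiors, so these announcements interact only with $K$, and there is only one agent. The known lower bounds do not cover this situation. Lutz (2006) proved that announcements give exponential succinctness over arbitrary Kripke models, and van Ditmarsch et al. (2014) obtained this with one modality and one primitive proposition. For S5 models, French et al. (2011) proved it with at least four agents. As far as I know, no superpolynomial bound was available for one S5 agent or for Bjorndahl's semantics.

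This article shows that the exponential growth is unavoidable. I first find the exact worst-case number of knowledge operators, which also settles the classical single-agent case. That argument is short, but it needs more and more primitive propositions. With a fixed finite vocabulary, both classical single-agent S5 semantics and the semantics of Wáng and Ågotnes admit only finitely many inequivalent formulas. The main theorem shows that Bjorndahl's revision changes this: *one* primitive proposition forces growth $2^{\Omega(N)}$ on the real line, on the plane, and on every metrizable space that is not scattered of finite rank. The proof uses the tree codes of Schulman (1996). Finally, I show that no supply of further local operators, such as the biconditional or the Cantor derivative, brings the cost below exponential.

Section 2 fixes the semantics and records the facts about spaces that we need. Section 3 gives a motivating example and states the theorems, and Section 4 proves them. Section 5 discusses related work and the limits of the results.

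## 2 Preliminaries

### 2.1 Announcements in Topological Subset Models

The language $\mathcal{PAL}$ is given by
$$\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\psi \mid K\varphi \mid \mathsf{int}\,\varphi \mid [\varphi]\psi ,$$
where $p$ ranges over primitive propositions, or *letters*. Omitting announcements gives $\mathcal{EL}_{\mathsf{int}}$, and omitting $\mathsf{int}$ as well gives $\mathcal{EL}$. A formula is **spatial** if it contains neither $K$ nor announcements.

We abbreviate $\neg(\varphi\wedge\neg\psi)$ by $\varphi\to\psi$ and $p\to p$ by $\top$, and define $\vee$ and $\bot$ as usual. We also write $\hat K=\neg K\neg$, $\mathsf{cl}=\neg\mathsf{int}\neg$ and $\langle\varphi\rangle=\neg[\varphi]\neg$. The **length** $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$, and $k(\varphi)$ is the number of occurrences of $K$.

A **topological subset model** is a nonempty space $X$ with a valuation $v$. For an open set $U$, the *epistemic range*, the extension $\llbracket\varphi\rrbracket^U\subseteq U$ is defined as follows:
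$$
\begin{aligned}
\llbracket p\rrbracket^U&=v(p)\cap U,\\
\llbracket\neg\varphi\rrbracket^U&=U\setminus\llbracket\varphi\rrbracket^U,\\
\llbracket\varphi\wedge\psi\rrbracket^U&=\llbracket\varphi\rrbracket^U\cap\llbracket\psi\rrbracket^U,\\
\llbracket K\varphi\rrbracket^U&=U\text{ if }\llbracket\varphi\rrbracket^U=U,\text{ and }\emptyset\text{ otherwise},\\
\llbracket\mathsf{int}\,\varphi\rrbracket^U&=\operatorname{Int}\llbracket\varphi\rrbracket^U,\\
\llbracket[\varphi]\psi\rrbracket^U&=(U\setminus V)\cup\llbracket\psi\rrbracket^V,\quad\text{where }V=\operatorname{Int}\llbracket\varphi\rrbracket^U.
\end{aligned}
$$
This is Bjorndahl's $\mathsf{int}$-semantics. With $V$ as in the last clause, $\llbracket\langle\varphi\rangle\psi\rrbracket^U=\llbracket\psi\rrbracket^V$. For spatial $\varphi$ we have $\llbracket\varphi\rrbracket^U=\llbracket\varphi\rrbracket^X\cap U$, and we say that $\varphi$ **defines** $\llbracket\varphi\rrbracket^X$.

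Two formulas are **equivalent over $X$** if they have the same extension for every valuation on $X$ and every open $U$. They are **equivalent** if this holds for every $X$.

### 2.2 Spaces and Finite Orders

We regard a finite poset as a space whose open sets are the upward closed sets, and say that $x$ **sees** $y$ if $x\le y$. The closure $\operatorname{Cl}A$ then consists of the points that see a point of $A$. An **interior map** is a map $f$ such that $f^{-1}$ commutes with interior.

A space has **finite rank** if it becomes empty after finitely many rounds of deleting all isolated points. We use two published results.

**Fact 1** (Bezhanishvili, Gabelaia and Lucero-Bryan, 2015). *The logic of spatial formulas valid on a nonempty metrizable space is one of the finite-depth logics $\mathsf{S4.Grz}_d$ if the space has finite rank. Otherwise it is $\mathsf{S4}$, $\mathsf{S4.1}$ or $\mathsf{S4.Grz}$.*

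**Fact 2** (Segerberg, 1971). *In each $\mathsf{S4.Grz}_d$ there are only finitely many inequivalent formulas over any finite set of letters.*

The next lemma is the standard frame-formula argument (cf. Fine, 1974).

**Lemma 1.** *If $X$ is metrizable and not of finite rank, then every finite poset $W$ is the image of an open subspace of $X$ under an interior map.*

*Proof.* Add a least element $o$ to $W$, and take a letter $q_u$ for each element $u$ of the resulting poset. Let $\chi$ say that exactly one $q_u$ holds and that $\mathsf{cl}\,q_u\leftrightarrow\bigvee_{u'\le u}q_{u'}$ for every $u$. Then $q_o\wedge\mathsf{int}\,\chi$ is satisfiable in this poset. The last three logics of Fact 1 are valid on all finite posets, so the formula is also true at some $x\in X$ under some valuation.

On the open set defined by $\mathsf{int}\,\chi$, let $f$ send each point to the $u$ for which it satisfies $q_u$. Then $f^{-1}$ commutes with the closure of singletons, hence with closure and interior in general. Since $x$ satisfies every $\mathsf{cl}\,q_u$, the map is onto. Restrict it to the open set $f^{-1}(W)$. ∎

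## 3 The Cost of Reduction

### 3.1 Motivation

**Example 1 (The Teacher and the Calendar).** An examination will be held on one of $2^n$ days. Identify the days with $\{0,1\}^n$, in lexicographic order and with the discrete topology, and let $p_i$ say that the $i$th digit of the examination day is $1$. The teacher announces, "It is not on the last day you consider possible."

This has a short formalization. Announcing $\hat Kp_i\to p_i$ retains those days in the current range whose $i$th digit is as large as possible. So the formula
$$\sigma_n=\neg\langle\hat Kp_1\to p_1\rangle\cdots\langle\hat Kp_n\to p_n\rangle\top$$
satisfies $\llbracket\sigma_n\rrbracket^U=U\setminus\{\max U\}$ for every nonempty $U$.

Each time the teacher repeats $\sigma_n$, one day is removed, and $\sigma_n$ turns from true to false at the day that has just become last. This happens $2^n-1$ times before a single day remains. We shall see that an announcement-free formula needs a separate occurrence of $K$ for each such reversal. ∎

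The example uses $n$ letters, and under the older semantics a growing vocabulary is necessary. Wáng and Ågotnes allow an announcement when its extension is itself an admissible range, and they update to that extension. Fix finitely many letters. By induction, truth at $(x,U)$ in their semantics depends only on the assignment at $x$, the assignments realized in $U$, and which sets of assignments cut out admissible subsets of $U$. So there are only finitely many inequivalent formulas. The classical case is the one in which every subset is admissible.

In $\mathsf{int}$-semantics, one letter yields infinitely many inequivalent formulas, and we could substitute these for the $p_i$. But $n$ distinct formulas over a fixed vocabulary have total length $\Omega(n\log n)$, so this cannot give a formula of linear length. For that, the same short announcements must be used many times over. Reuse causes interference, since an open range that loses a point also loses everything in that point's closure. An announcement can therefore destroy the points that recorded the outcome of its earlier uses. We will arrange that the damage is sparse, and compensate for it with an error-correcting code.

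### 3.2 Formal Statements

**Theorem 1.**

(a) *Every $\mathcal{PAL}$ formula $\varphi$ with $k(\varphi)=n$ is equivalent to an $\mathcal{EL}_{\mathsf{int}}$ formula in the same letters with at most $2^n-1$ occurrences of $K$ and length at most $2^n(4|\varphi|+5)$.*

(b) *The formula $\sigma_n$ has length $O(n)$ and $k(\sigma_n)=n$. If $X$ has $2^n$ pairwise disjoint nonempty open sets, then every $\mathcal{EL}_{\mathsf{int}}$ formula equivalent to $\sigma_n$ over $X$ has at least $2^n-1$ occurrences of $K$.*

On a discrete space, evaluating under $U$ is the same as evaluating classically in the S5 model on $U$ with the universal relation. Hence:

**Corollary 1.** *In classical single-agent public announcement logic, every $\mathcal{EL}$ formula equivalent to $\sigma_n$ over S5 models has at least $2^n-1$ occurrences of $K$.*

For a finite nonempty set $P$ of letters, let $\mathrm{cost}_{X,P}(N)$ be the least $M$ such that every $\mathcal{PAL}$ formula over $P$ of length at most $N$ is equivalent over $X$ to an $\mathcal{EL}_{\mathsf{int}}$ formula of length at most $M$.

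**Theorem 2.** *Let $X$ be a nonempty metrizable space and $P$ a finite nonempty set of letters. If $X$ has finite rank, then $\mathrm{cost}_{X,P}$ is bounded. Otherwise $\mathrm{cost}_{X,P}(N)=2^{\Theta(N)}$.*

The second case includes the rectangular room of Bjorndahl's running example.

One might suspect that these bounds reflect a poor choice of primitives. Indeed, the biconditional alone makes modal logic exponentially more succinct over S4 frames (Pfau, 2026). Call an operator $F:(2^X)^m\to2^X$ **local** if
$$F(A_1\cap U,\dots,A_m\cap U)\cap U=F(A_1,\dots,A_m)\cap U$$
for all open $U$ and all $A_i\subseteq X$. We add it to the language by setting
$$\llbracket F(\varphi_1,\dots,\varphi_m)\rrbracket^U=F(\llbracket\varphi_1\rrbracket^U,\dots,\llbracket\varphi_m\rrbracket^U)\cap U.$$
Boolean connectives of every arity are local, as are interior, boundary and the Cantor derivative. Let $\gamma=(1+\sqrt5)/2$.

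**Theorem 3.**

(a) *If $\mathcal{EL}_{\mathsf{int}}$ is extended by any family of local operators on $X$, then Theorem 1(b) holds with $\gamma^{n-2}$ in place of $2^n-1$, and the lower bound $2^{\Omega(N)}$ in the second case of Theorem 2 still holds.*

(b) *The base $\gamma$ is optimal for $\sigma_n$. Over discrete spaces, $\sigma_n$ is equivalent to an announcement-free formula that uses Boolean connectives of unrestricted arity and $O(\gamma^n)$ occurrences of $K$.*

## 4 Technical Results

### 4.1 Counting Knowledge Operators

The upper bound comes from the usual translation by relativization.

*Proof of Theorem 1(a).* For $\rho\in\mathcal{EL}_{\mathsf{int}}$, let $\varphi\mapsto\varphi^\rho$ fix letters and commute with $\neg$, $\wedge$ and $\mathsf{int}$, and put
$$(K\varphi)^\rho=K(\rho\to\varphi^\rho),\qquad([\varphi]\psi)^\rho=\mathsf{int}\,\varphi^\rho\to\psi^{\rho'},\quad\text{where }\rho'=\rho\wedge\mathsf{int}\,\varphi^\rho .$$
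If $V=\llbracket\rho\rrbracket^U$ is open, then $\llbracket\varphi^\rho\rrbracket^U\cap V=\llbracket\varphi\rrbracket^V$, by induction on $\varphi$. The step for $\mathsf{int}$ uses $\operatorname{Int}(A)\cap V=\operatorname{Int}(A\cap V)$. The same identity gives $\llbracket\rho'\rrbracket^U=\operatorname{Int}\llbracket\varphi\rrbracket^V$, which handles announcements. The other steps are immediate. So $\varphi^\top$ is equivalent to $\varphi$.

The stated bounds are the case $\rho=\top$ of
$$k(\varphi^\rho)\le(2^{k(\varphi)}-1)(k(\rho)+1),\qquad|\varphi^\rho|+|\rho|\le2^{k(\varphi)}(|\rho|+4|\varphi|).$$
We prove these by induction. Write $a=k(\varphi)$, $b=k(\psi)$ and $R=k(\rho)+1$. Letters, $\neg$ and $\mathsf{int}$ are immediate, and conjunction uses $2^a+2^b-1\le2^{a+b}$.

For $K\varphi$, the two left-hand sides are at most $2^aR$ and $4+|\rho|+2^a(|\rho|+4|\varphi|)$, which suffices.

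For $[\varphi]\psi$, we have $k(\rho')+1\le2^aR$, so the first left-hand side is at most
$$(2^a-1)R+(2^b-1)2^aR=(2^{a+b}-1)R.$$
The second equals $2+|\rho'|+|\psi^{\rho'}|$, which is at most
$$2+2^b\big(2+2^a(|\rho|+4|\varphi|)+4|\psi|\big)\le2^{a+b}(|\rho|+4|\varphi|+4|\psi|+4).\qquad∎$$

All our lower bounds use one invariant. Fix a model and a chain $U_0\supseteq U_1\supseteq\cdots$ of finitely many nonempty open sets. Say that $\varphi$ **falls** at step $r$ if
$$\llbracket\varphi\rrbracket^{U_r}\cap U_{r+1}\not\subseteq\llbracket\varphi\rrbracket^{U_{r+1}},$$
and that it **rises** at step $r$ if $\neg\varphi$ falls there. It **falls $L$ times** in the model if it falls at $L$ steps of some chain. Formulas equivalent over the underlying space fall at the same steps.

**Lemma 2.** *Along any chain, a formula $\varphi\in\mathcal{EL}_{\mathsf{int}}$ falls at most $k(\varphi)$ times and rises at most $k(\varphi)$ times.*

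*Proof.* We use induction on $\varphi$. Letters neither fall nor rise, and negation exchanges falls and rises. A conjunction falls (rises) only when a conjunct does. Since interior is monotone and commutes with restriction to $U_{r+1}$, the formula $\mathsf{int}\,\varphi$ falls (rises) only when $\varphi$ does.

If $K\varphi$ falls at step $r$, then every point of $U_r$ satisfies $\varphi$ under $U_r$, while some point of $U_{r+1}$ fails it under $U_{r+1}$. So $\varphi$ falls too, and $K\varphi$ falls at most $k(\varphi)$ times. Finally, $K\varphi$ has a single truth value under each $U_r$, so its rises and falls alternate. It therefore rises at most $k(\varphi)+1$ times. ∎

**Lemma 3.** *Let $f$ be an interior map from an open subspace of $X$ onto $W$. A $\mathcal{PAL}$ formula that falls $L$ times in a model on $W$ also does so in a model on $X$.*

*Proof.* Pull back the valuation. By induction, $\llbracket\varphi\rrbracket^{f^{-1}(U)}=f^{-1}(\llbracket\varphi\rrbracket^U)$ for all open $U\subseteq W$, where the step for $K$ uses surjectivity. Now pull back the chain. ∎

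*Proof of Theorem 1(b).* Collapsing each of the $2^n$ open sets to a point gives an interior map from their union onto the calendar of Example 1. There $\sigma_n$ falls $2^n-1$ times. Apply Lemmas 3 and 2. ∎

### 4.2 One Primitive Proposition

**Proposition 1.** *For each $n=2^H$ there is a $\mathcal{PAL}$ formula of length $O(n)$, in the single letter $p$, that falls $2^n-1$ times in a model on a finite poset.*

Like $\sigma_n$, the formula finds the greatest word represented in the range, one position at a time. At each position, however, it can consult only some of the earlier positions. We begin by choosing the words so that this is enough.

Let $\Sigma=\{0,\dots,148\}$, and number the positions in a word of length $n$ from $0$ to $n-1$. The following lemma is a form of Schulman's (1996) existence theorem for tree codes. We include the short probabilistic proof.

**Lemma 4.** *There is a set $C\subseteq\Sigma^n$ of size $2^n$ with the following property. If two words of $C$ first differ at position $j$, then they differ at more than half of the positions in $[j,i)$ whenever $j<i\le n$.*

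*Proof.* Compute modulo the prime $149$. Choose $\xi_0,\dots,\xi_{n-1}$ independently and uniformly, and encode $u\in\{0,1\}^n$ by the word whose $i$th symbol is $\sum_{j\le i}\xi_{i-j}u_j$.

Suppose $u$ and $u'$ first differ at $j$. Their codewords agree before $j$. On $[j,j+\ell)$ the difference of the codewords is $(\sum_{b\le a}\xi_{a-b}e_b)_{a<\ell}$, where $e_b=u_{j+b}-u'_{j+b}\in\{0,\pm1\}$ and $e_0\ne0$. This vector is an invertible triangular linear function of $\xi_0,\dots,\xi_{\ell-1}$, so it is uniformly distributed. At least half of its entries vanish with probability at most $2^\ell149^{-\ell/2}$. Summing over all $\ell$ and $e$ gives at most $\sum_{\ell\ge1}(6/\sqrt{149})^\ell<1$.

Fix a choice of the $\xi_j$ that avoids all these events. The case $\ell=1$ shows that codewords first differ exactly where their inputs do, so the set of codewords is as required. ∎

For $0\le h\le H$, the **blocks** of height $h$ are the intervals $[b2^h,(b+1)2^h)$ contained in $[0,n)$. We call $b$ the index of the block, and write $B_h(j)$ for the block of height $h$ containing $j$. The two halves of a block are **siblings**. The **tag** of a block is the pair
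$$(h,\ b\bmod m_h),\qquad\text{where }m_h=4(h+1)^2 .$$
Siblings have different tags.

A **left block** of position $i$ is the first half of a block whose second half contains $i$. There is at most one of each height. A position $j<i$ is **hidden** from $i$ if, for some left block $B$ of $i$, it lies in a block other than $B$ with the same tag as $B$. The other positions $j<i$ are **visible** from $i$.

**Lemma 5.** *Two words of $C$ that agree at all positions visible from $i$ agree at all positions before $i$.*

*Proof.* Consider a left block of $i$ with height $h$ and index $b$. Any other block that has the same tag and contains a position before $i$ has index $b-rm_h$ for some $r\ge1$. All positions of that block are at distance more than $rm_h2^h$ from $i$. So at most $\ell/(m_h2^h)$ such blocks meet $[i-\ell,i)$, and they cover at most $\ell/m_h$ positions.

Since $\sum_h1/m_h\le\pi^2/24<1/2$, fewer than half of the positions in $[i-\ell,i)$ are hidden. If the two words first differed at $i-\ell$ for some $\ell\ge1$, Lemma 4 would give a visible difference. ∎

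Next we show how to name closed sets with one letter. Simulating letters by attached chains is a familiar device (cf. Halpern, 1995). Here we need the cost of the $m$th name to be independent of the total number of names.

**Lemma 6.** *There are spatial formulas $Q_1,Q_2,\dots$ in the letter $p$, with $|Q_m|=O(m)$, that have the following property. Given closed subsets $D_1,\dots,D_M$ of a finite poset $W$, we can add finitely many points, none of which sees a point of $W$, and choose a valuation so that $Q_m$ defines $D_m$ for $1\le m\le M$. The order on $W$ is unchanged.*

*Proof.* Add points $z$, $c_0,\dots,c_{M+1}$ and $g_0,\dots,g_M$. Let $c_m$ see $c_{m-1}$ for $m\ge1$, and let $g_m$ see $c_m$ and $z$. Let every point of $W$ see $c_{M+1}$ and $g_0$, and let the points of $D_m$ see $g_m$. Take the reflexive transitive closure. Since $D_m$ is closed, the points of $W$ that see $g_m$ are still exactly those of $D_m$. Make $p$ true just at $z$ and at the $c_m$ and $g_m$ with $m$ odd.

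Let $\pi_m$ be $p$ for odd $m$ and $\neg p$ for even $m$. Put
$$\delta_0=\mathsf{cl}\,\neg p,\qquad\delta_{m+1}=\mathsf{cl}(\pi_{m+1}\wedge\delta_m).$$
By induction, for $m\le M+1$ the formula $\delta_m$ holds exactly on $W$ and at the $c_{m'}$ and $g_{m'}$ with $m'\ge m$. Also $\mathsf{int}\,p$ defines $\{z\}$, because every other point sees $c_0$. Hence
$$\eta_m=\delta_m\wedge\neg\delta_{m+1}\wedge\mathsf{cl}\,\mathsf{int}\,p$$
defines $\{g_m\}$ for $0\le m\le M$. No new point sees two different points $g_m$, so we may take $Q_m=\mathsf{cl}\,\eta_0\wedge\mathsf{cl}\,\eta_m$. ∎

*Proof of Proposition 1.* **The model.** Order $C$ lexicographically. The poset $W$ has two kinds of points.

- There is a *wire point* $x_{j,s,h}$ for each position $j$, symbol $s\in\Sigma$ and height $h\le H$. It sees exactly the $x_{j,s,h'}$ with $h'\le h$.
- There is a *marker* $y_{w,i}$ for each word $w\in C$ and position $i$. It sees itself and all $x_{j,w_j,h}$ such that $j$ is visible from $i$ and $h\le H$.

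No point sees a marker other than itself, so every set of markers is closed. For a tag $\tau$ of height $h$, let
$$A_\tau=\{x_{j,s,h}: s\in\Sigma\text{ and }B_h(j)\text{ has tag }\tau\}.$$
We apply Lemma 6 to the following closed sets, and name the resulting formulas as shown.

| Formula | Closed set |
|---|---|
| $\mu$ | all markers |
| $\mu_s$ | the markers $y_{w,i}$ with $w_i=s$ |
| $\lambda_s$ | the closure of the set of wire points with symbol $s$ |
| $\varepsilon_h$ | the closure of the set of wire points of height $h+1$ (empty if $h=H$) |
| $\alpha'_\tau$ | $\operatorname{Cl}A_\tau$ |
| $\beta_\tau$ | the markers $y_{w,i}$ such that $i$ lies in a block with tag $\tau$ |

List the sets in the first three rows first, and the others in order of increasing $h$, the height of the tag in the last two rows. The formulas in the first three rows then have bounded length, and those belonging to height $h$ have length $O((h+1)^3)$. For $\tau$ of height $h$, the formula
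$$\alpha_\tau=\alpha'_\tau\wedge\neg\varepsilon_h\wedge\neg\mu$$
defines $A_\tau$. From now on we work in the enlarged model.

**The formula.** For each block $B$, with tag $\tau$, define
$$\Theta_B=\mathsf{int}\big(\alpha_\tau\to\langle\mu\to\beta_\tau\rangle\Psi_B\big),$$
where
$$
\Psi_B=\begin{cases}
\displaystyle\bigvee_{s\in\Sigma}\Big(\lambda_s\wedge\hat K\mu_s\wedge\bigwedge_{s'>s}\neg\hat K\mu_{s'}\Big)&\text{if $B$ has height }0,\\[2ex]
\langle\Theta_{B'}\rangle\Theta_{B''}&\text{if $B$ has first half $B'$ and second half $B''$.}
\end{cases}
$$
Let $\Theta=\Theta_{[0,n)}$. Each block is used once, so
$$|\Theta|=\sum_{h=0}^H2^{H-h}\,O((h+1)^3)=O(n).$$

**Its evaluation.** Fix $t\in C$. Call an open set $U$ **ready** for a block $B$ of height $h$ if the following conditions hold.

1. $U$ contains $x_{j,s,h}$ for all $j\in B$ and $s\in\Sigma$.
2. For $i\in B$ and $w\in C$, we have $y_{w,i}\in U$ iff $w\le t$ and $w_j=t_j$ for every $j<\min B$ that is visible from $i$.
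3. If $y_{w,i}\in U$, then $i$ lies in $B$ or in the sibling of $B$, if there is one.

*Claim. Suppose that $U$ is ready for a block $B$ of height $h$ and tag $\tau$. Then $\llbracket\Theta_B\rrbracket^U=U\setminus\operatorname{Cl}Z$ for a set $Z\subseteq A_\tau$ such that, for $j\in B$, we have $x_{j,s,h}\in Z$ iff $s\ne t_j$.*

The Claim says nothing about the points of $A_\tau$ that belong to other blocks. They may be removed by accident, which is why markers do not see the wires of hidden positions.

We prove the Claim by induction on $h$. Let $U'=\llbracket\mu\to\beta_\tau\rrbracket^U$. This set is obtained from $U$ by deleting markers, so it is open. By condition 3, and because siblings have different tags, the markers deleted are exactly those whose position is outside $B$. Put
$$Z=(A_\tau\cap U)\setminus\llbracket\Psi_B\rrbracket^{U'}.$$
Then $\llbracket\Theta_B\rrbracket^U=\operatorname{Int}(U\setminus Z)=U\setminus\operatorname{Cl}Z$. By condition 1, it remains to prove that
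$$x_{j,s,h}\in\llbracket\Psi_B\rrbracket^{U'}\iff s=t_j\qquad\text{for all }j\in B.\tag{$*$}$$

Suppose first that $B=\{i\}$. By condition 2 and Lemma 5, the markers in $U'$ are the $y_{w,i}$ such that $w\le t$ and $w$ agrees with $t$ before $i$. All of them have $w_i\le t_i$, and $y_{t,i}$ is among them. So $t_i$ is the greatest $s$ for which $\hat K\mu_s$ holds under $U'$. Thus $\Psi_B$ has the same extension under $U'$ as $\lambda_{t_i}$, which gives $(*)$.

Now let $B$ have halves $B'$ and $B''$, with tags $\tau'\ne\tau''$. The set $U'$ is ready for $B'$: condition 1 follows from openness, condition 2 from $\min B'=\min B$, and condition 3 from the description of $U'$ above. The inductive hypothesis gives an open set
$$V=\llbracket\Theta_{B'}\rrbracket^{U'}=U'\setminus\operatorname{Cl}Z',\qquad Z'\subseteq A_{\tau'}.$$

We check that $V$ is ready for $B''$. For $j\in B''$, the point $x_{j,s,h-1}$ lies in $U'$ and sees no point of $A_{\tau'}$, which gives condition 1. Condition 3 holds because $V\subseteq U'$.

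For condition 2, let $i\in B''$, so that $B'$ is a left block of $i$. The points of $A_{\tau'}$ seen by $y_{w,i}$ are the $x_{j,w_j,h-1}$ such that $j$ is visible from $i$ and $B_{h-1}(j)$ has tag $\tau'$. By the definition of visibility, these $j$ are exactly the visible positions in $B'$. For such $j$, the inductive hypothesis says that $x_{j,w_j,h-1}\in Z'$ iff $w_j\ne t_j$. Hence $y_{w,i}\in V$ iff $y_{w,i}\in U'$ and $w_j=t_j$ for all $j\in B'$ visible from $i$. Together with condition 2 for $B$, this is condition 2 for $B''$.

A second use of the inductive hypothesis now gives
$$\llbracket\Psi_B\rrbracket^{U'}=\llbracket\Theta_{B''}\rrbracket^V=U'\setminus\operatorname{Cl}(Z'\cup Z''),\qquad Z''\subseteq A_{\tau''}.$$
For $j\in B$, the point $x_{j,s,h}$ lies in $U'$ and sees just one wire point of height $h-1$, namely $x_{j,s,h-1}$. If $j\in B'$, that point is outside $A_{\tau''}$, and it lies in $Z'$ iff $s\ne t_j$. The case $j\in B''$ is symmetric. This proves $(*)$ and the Claim.

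**Its falls.** For $t\in C$, let $U_t$ consist of all points except the markers $y_{w,i}$ with $w>t$. This set is open and, relative to $t$, ready for $[0,n)$. By the Claim,
$$x_{j,s,H}\in\llbracket\Theta\rrbracket^{U_t}\iff s=t_j.$$
As $t$ runs downward through $C$, the sets $U_t$ form a chain with $2^n-1$ steps. At the step from $t$ to $t'$, choose $j$ with $t_j\ne t'_j$. The point $x_{j,t_j,H}$ shows that $\Theta$ falls. ∎

*Proof of Theorem 2.* Suppose that $X$ is not of finite rank. Theorem 1(a) gives the upper bound. By Proposition 1 and Lemmas 1 and 3, there is a constant $c$ such that, for every power of two $n$, some one-letter formula of length at most $cn$ falls $2^n-1$ times in a model on $X$. By Lemma 2, its $\mathcal{EL}_{\mathsf{int}}$ equivalents over $X$ have length at least $2^n-1$. For large $N$, choose $n$ between $N/(2c)$ and $N/c$.

Suppose instead that $X$ has finite rank. If $K\alpha$ is an innermost $K$-subformula of $\varphi\in\mathcal{EL}_{\mathsf{int}}$, then $\varphi$ is equivalent to
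$$(K\alpha\wedge\varphi[\top/K\alpha])\vee(\neg K\alpha\wedge\varphi[\bot/K\alpha]).$$
By induction and Theorem 1(a), every $\mathcal{PAL}$ formula over $P$ is therefore equivalent to a Boolean combination of formulas $\alpha$ and $K\alpha$, with $\alpha$ spatial over $P$. By Facts 1 and 2, there are only finitely many such combinations up to equivalence over $X$. ∎

### 4.3 Adding Local Operators

Lemma 2 uses monotonicity, which local operators may lack. The following bound takes its place. Put $a=\log_2\gamma$, so that $0<a<1$ and $2^{-a}+4^{-a}=1$.

**Lemma 7.** *If $\varphi$ is built from letters, $K$ and local operators, and falls $L$ times, then $L^a\le\gamma\,k(\varphi)$.*

*Proof.* Fix the chain. Locality gives the following observation: if $r\le r'$ and the maximal $K$-subformulas of $\chi$ have the same truth values under $U_r$ and $U_{r'}$, then $\llbracket\chi\rrbracket^{U_{r'}}=\llbracket\chi\rrbracket^{U_r}\cap U_{r'}$.

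Let $S(K\chi)$ count the steps at which $K\chi$ or one of its $K$-subformulas changes truth value. We show by induction that
$$S(K\chi)^a\le\gamma\,k(K\chi).\tag{$**$}$$
Call the maximal $K$-subformulas of $\chi$ its *children*. Let $S_1\ge\dots\ge S_m\ge1$ be their nonzero counts, and put $T_j=1+\sum_{i>j}S_i$ for $0\le j\le m$. Let $s$ count the steps at which $K\chi$ changes but no child does. Then $S(K\chi)\le T_0+s$.

By the observation, once $K\chi$ is true for a given vector of truth values of the children, it is true whenever that vector occurs later. So each of the $s$ steps goes from false to true, and no two of them have the same vector. The first $j$ children take at most $2^j$ joint values along the chain, and the others take at most $T_j$. Hence $s\le2^jT_j$ for $0\le j\le m$.

Compare the two sequences
$$(S_1,\dots,S_m,\tfrac12,\tfrac14,\dots)\qquad\text{and}\qquad(T_0-\tfrac s2,\tfrac s4,\tfrac s8,\dots).$$
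Both are nonincreasing and have sum $T_0$. After $j\ge1$ terms, the remaining sum is at least $s2^{-j}$ in the first and exactly $s2^{-j}$ in the second. So the second majorizes the first, and by Karamata's inequality the sum of the concave function $x^a$ over the first is at least its sum over the second. (To use the finite inequality, merge all terms after the $J$th into one and let $J\to\infty$.) Since $\sum_{i\ge1}2^{-ia}=\gamma$ and $\sum_{i\ge2}2^{-ia}=1$, we obtain
$$\gamma+\sum_iS_i^a\ \ge\ (T_0-s/2)^a+s^a\ \ge\ (T_0+s)^a .$$
For the last inequality put $x=s/(T_0+s)\in[0,\frac12]$. The function $(1-3x/2)^a+x^a$ is concave on this interval and equals $1$ at both ends. The inductive hypothesis for the children now gives $(**)$.

Finally, whenever $\varphi$ falls, one of its maximal $K$-subformulas changes truth value. The lemma follows from $(**)$ and the subadditivity of $x^a$. ∎

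*Proof of Theorem 3.* For (a), use Lemma 7 in place of Lemma 2. A formula that falls $2^n-1\ge2^{n-1}$ times has at least $\gamma^{n-2}$ occurrences of $K$.

For (b), read assignments to $p_1,\dots,p_n$ as days, and let $d$ be the greatest day realized in the range. Say that a list of formulas of the form $K\chi$ *locates* $d$ among a set $E$ of days if their truth values determine how many members of $E$ are at most $d$. Let $I(r)$ be the least total number of occurrences of $K$ that suffices for every $E$ of size $2^r$. Clearly $I(0)\le1$ and $I(1)\le2$.

Let $r\ge2$ and $E=\{e_1<\dots<e_{2^r}\}$. Take a list that locates $d$ among $e_3,e_7,e_{11},\dots$, and let $j$ be the number of these that are at most $d$. A single connective, applied to this list and to $p_1,\dots,p_n$, says that $e_{4j+1}$ exists and that the current day is at least $e_{4j+1}$. Prefixing $\hat K$ gives a formula that is true iff an odd number of the odd-indexed members of $E$ are at most $d$.

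Add to this formula a list that locates $d$ among the even-indexed members. If $u$ of those are at most $d$, then $u$ or $u+1$ of the odd-indexed members are, and the parity decides which. Hence
$$I(r)\le I(r-1)+I(r-2)+1,$$
so $I(n)=O(\gamma^n)$. When $E$ consists of all days, the list determines $d$, and one more connective says that the current day is not $d$. ∎

## 5 Discussion

Bjorndahl's reduction cannot be made subexponential by choosing other schemes or by adding local modalities. Nor does it help to fix a Euclidean space and restrict attention to one primitive proposition. This last point separates $\mathsf{int}$-semantics from the semantics it revises, in which a finite vocabulary supports only finitely many distinctions.

Taking interiors at each announcement also has a cost of its own. Read classically, $\sigma_n$ says that the current day is not the last in the range, whatever the topology. Any $\mathcal{PAL}$ formula that says this under $\mathsf{int}$-semantics, in all models, has length at least $2^n-1$. To see this, note that on indiscrete spaces $\mathsf{int}\,\varphi$ amounts to $K\varphi$, and $[\varphi]\psi$ amounts to $K\varphi\to\psi$. These replacements turn such a formula of length $N$ into an $\mathcal{EL}$ formula with at most $N$ occurrences of $K$, to which Corollary 1 applies.

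Several ideas used here come from elsewhere. Counting falls adapts the mind-change technique of bounded query complexity (see Beigel, 1991), and finding a lexicographic maximum is the standard example of adaptive querying (Krentel, 1988). Gottlob (1995) relates nested modal operators to trees of NP queries, which is the closest computational analogue of Lemmas 2 and 7 that I know. Example 1 is a version of the surprise examination, analyzed with announcements by Gerbrandy (2007) and topologically by Baltag et al. (2022). Fernández-Duque and Iliev (2018) prove exponential succinctness gaps on metric spaces, between static languages.

The bounds concern formulas written as trees. The translation $\varphi^\top$ has only $O(|\varphi|)$ distinct subformulas, so they cannot extend to representations that share subformulas. The constants in Proposition 1 are large, and I have not determined the best base of the exponential in Theorem 2.

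Metrizability enters only through Fact 1. The lower bound of Theorem 2 therefore holds on every space whose spatial logic is contained in $\mathsf{S4.Grz}$. The construction relies on markers that see many independent wires, and it does not apply to spaces that admit little branching. Which growth rates occur on those spaces is left open.
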